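\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[numbers,sort]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\val}{\mathsf{val}}
\newcommand{\poa}{\mathsf{PoA}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bt}{\boldsymbol{t}}
\newcommand{\dt}{\,\mathrm{d}t}

\title{Sharper Efficiency Bounds for the Generalized Second-Price Auction with Value Maximizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider the price of anarchy (PoA) of the generalized second-price auction when ROI-constrained value maximizers bid freely in $m$ auctions with $s$ slots. Deng, Mahdian, Mao, Mirrokni, Zhang and Zuo bounded it in terms of the discount factors of the slots. We prove a bound that is never worse and, for $m \ge s$, is strictly better on every instance where theirs is not already exact. Our bound determines the PoA under a mild condition: if $m \ge s$ auctions share discount factors $d_1 \ge \dots \ge d_s > 0$ with $d_k/d_{k+1} \le k^2 d_1/d_2$ for $2 \le k < s$, then
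\[
    \poa = \Big(1 + \frac{d_1}{d_2} + \frac{d_s}{d_1 + \dots + d_{s-1}}\Big)^{-1}.
\]
The factor $k^2$ cannot be replaced by $9k^2$. We also find the exact PoA for two classes of markets whose auctions have different discount factors. As in the earlier work, the matching equilibria use infinite bids. The welfare guarantee holds whether or not such bids are allowed.
\end{abstract}

\section{Introduction}

The generalized second-price (GSP) auction is the standard way to sell a ranked list of ad slots~\citep{EOS07,Varian07}. Its efficiency is well studied for bidders with quasi-linear utilities who do not overbid. In that setting the price of anarchy (PoA), the worst ratio of equilibrium welfare to optimal welfare, is at least an absolute constant~\citep{CKKKLPT15}.

Most bids today are placed by autobidders, which maximize the value they obtain subject to a return-on-investment (ROI) constraint~\citep{ABM19,Survey24}. For these \emph{value maximizers}, the PoA is $1/2$ in the second-price auction without underbidding~\citep{ABM19} and in the first-price auction~\citep{LMP22,DMMZZ22}. GSP behaves differently. Deng et al.~\citep{DMMMZZ24} showed that its PoA can be arbitrarily close to $0$, and proved a lower bound in terms of the discount factors (the relative click probabilities) of the slots. To our knowledge, theirs is the best known bound for unrestricted bids.

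That bound is tight in a worst-in-class sense: each value in $(0,1/2)$ is attained by some market with discount factors $(1+x,1,\dots,1)$. A platform, however, has its own discount factors. This paper asks \emph{what the PoA of GSP is for given discount factors}.

\subsection{Our Results}

We work in the model of~\citep{DMMMZZ24}, with $m$ auctions and $s$ slots. Call the ratio of the first two discount factors of an auction its \emph{steepness}. Our main result (Theorem~\ref{thm:main}, simplified in Corollary~\ref{cor:simplified}) is a new lower bound on the PoA, which gains in two ways. It credits the lower slots through the \emph{square roots} of their discount factors, where the earlier credit is linear. It also replaces the largest steepness, in all terms but one, by a weighted average of the largest few. The following statements measure how sharp it is.

\begin{itemize}
    \item \emph{Exact PoA.} Suppose $m \ge s$ auctions share their discount factors, and for $2 \le k < s$ the ratio between slots $k$ and $k+1$ is at most $k^2$ times the steepness. Then the PoA is given by the formula in the abstract (Corollary~\ref{cor:common}). The condition holds, for instance, whenever each slot gets at least a quarter of the clicks of the slot above it. For $(1,1,\frac14)$ the PoA is $8/17 \approx 0.471$, while the earlier bound is $4/11 \approx 0.364$.

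    \item \emph{Auctions with different discount factors.} For $m \ge s$, Theorem~\ref{thm:exact} gives the exact PoA under a similar condition when the $s$ steepest auctions are close enough in steepness. It also gives the exact PoA for discount factors $(R_j,1,\dots,1)$ with arbitrary $R_j \ge 1$. There the PoA can approach $1/2$ while the earlier bound approaches $1/3$.

    \item \emph{A strict gain wherever one is possible.} If $m \ge s$ or some auction has steepness above $1$, we characterize when the earlier bound is exact, and show that ours is strictly better in all other cases (Theorem~\ref{thm:compare}).

    \item \emph{The square root is necessary.} When the $k$ slots after slot $k$ have equal discount factors and there are enough identical auctions, the $k$-th term of the simplified bound is attained up to a factor of $8$ under the root (Theorem~\ref{thm:root}). As a result, the exact formula fails if $k^2$ is relaxed to $9k^2$.
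\end{itemize}

The lower bound also holds for coarse correlated equilibria. Our hard instances use deterministic bids, some of them infinite, as in~\citep{DMMMZZ24}. We do not determine the PoA of every instance: gaps can remain when there are very sharp drops, fewer auctions than slots, or widely spread steepnesses.

\subsection{Further Related Work}

If each autobidder must scale all her values by a single multiplier, the PoA of GSP is $1/2$~\citep{DMMZ21}. D\"utting et al.~\citep{DLPST26} extend this to advertisers who can win several slots. Those results rely on bids being at least values, which fails in our setting. Balseiro et al.~\citep{BDMMZ21} obtain guarantees for GSP from reserve prices that approximate the values, and Kroll et al.~\citep{KST26} study GSP with budgets under a no-overbidding condition. See~\citep{Survey24} for a survey.

Several of our tools have clear antecedents. The Lagrangian view of an autobidder's problem is from Aggarwal et al.~\citep{ABM19}. Covering a bidder's value by a deviation payoff plus an integral over bid levels, and charging the integral to revenue, follows Syrgkanis and Tardos~\citep{ST13} and Hartline et al.~\citep{HHT14}. Colini-Baldeschi et al.~\citep{CKKLST25} weight autobidders by their types in first-price auctions; our weights depend instead on the auctions in which a bidder has the highest value. Finally, Lemmas~\ref{lem:sponsor} and~\ref{lem:hard} generalize the construction in Theorem~2 of~\citep{DMMMZZ24}, in which bidders spend the surplus from one auction on blocking others elsewhere.

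\section{Preliminaries}

\paragraph{Ad auctions.}
There are $n$ bidders and $m$ auctions, each with $s \ge 2$ slots. Auction $j$ has discount factors $d_{j,1} \ge \dots \ge d_{j,s} \ge 0$, and we put $d_{j,k} = 0$ for $k > s$. Throughout we assume $d_{j,2} > 0$ for all $j$; the earlier bound gives no guarantee otherwise. Bidder $i$ has a value $v_{i,j} \ge 0$ in auction $j$, and slot $k$ is worth $v_{i,j} d_{j,k}$ to her.

\paragraph{The generalized second-price auction.}
Bidder $i$ places a bid $b_{i,j} \in [0,\infty]$ in auction $j$. Bids are ranked in decreasing order, and smaller indices win ties. The bidder of rank $k$, denoted $i(j,k)$, gets slot $k$. Its \emph{price} is the bid of rank $k+1$, or $0$ if there is none, and she pays $d_{j,k}$ times the price (with $0 \cdot \infty = 0$). We write $\val_{i,j}$ and $p_{i,j}$ for the value received and the payment made by bidder $i$ in auction $j$.

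\paragraph{ROI-constrained value maximizers.}
Bids may be random. Let $V_i = \sum_j \bE[\val_{i,j}]$ and $P_i = \sum_j \bE[p_{i,j}]$. Given the other bids, a strategy of bidder $i$ is \emph{feasible} if $P_i \le V_i$. She maximizes $V_i$ over all feasible, possibly randomized, strategies.

\paragraph{Equilibria and the price of anarchy.}
An equilibrium is a profile of independent strategies, each feasible and optimal given the others. Let $i^*(j,k)$ be the bidder with the $k$-th highest value in auction $j$, and let $\opt_j = \sum_k v_{i^*(j,k),j}\, d_{j,k}$. For fixed $m$, $s$ and $\{d_{j,k}\}$,
\[
    \poa = \inf \frac{\sum_i V_i}{\sum_j \opt_j},
\]
where the infimum is over $n$, the values (not all zero) and the equilibria. Our lower bound does not use independence of the equilibrium strategies. It uses only that each bidder is feasible and cannot gain by a feasible deviation drawn independently of the other bids. So it applies to coarse correlated equilibria as well.

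\paragraph{Notation and the earlier bound.}
Let $D_{j,k} = \sum_{\ell \le k} d_{j,\ell}$, and let $s_j \ge 2$ be the number of positive discount factors of auction $j$. The steepness of auction $j$ is $R_j = d_{j,1}/d_{j,2}$. We write $R_{(\ell)}$ for the $\ell$-th largest steepness, $R^{-j}_{(\ell)}$ for the $\ell$-th largest among the auctions other than $j$, and $R = R_{(1)}$. In this notation, Theorem~1 of~\citep{DMMMZZ24} says that $\poa \ge 1/C_0$, where
\begin{equation}\label{eq:old}
    C_0 = R + \max_{j \in [m],\ 2 \le k \le s} \frac{D_{j,k} - R\, d_{j,k+1}}{D_{j,k-1}}.
\end{equation}
We use this result only for comparison. Finally, for $d, y \ge 0$ let
\[
    g(d,y) = \max\big\{0,\ d - \sqrt{dy}\big\}.
\]
This function is convex and nonincreasing in $y$. It equals $d$ at $y = 0$ and vanishes for $y \ge d$.

\section{An Overview of the Analysis}

\paragraph{What the existing approach loses.}
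Equilibrium welfare is at least the revenue, by the ROI constraints. It is also at least the total \emph{proxy value}, which in~\citep{DMMMZZ24} is what the bidders would get by individually switching to truthful bids. The bound~\eqref{eq:old} balances two kinds of bad auction. In the first, a huge bid holds the highest-value bidder in slot $2$ and almost nothing is paid. In the second, $k$ bidders with no value occupy the top $k$ slots, and only $k-1$ of them pay.

The analysis loses in three places. First, in the second kind of auction all $k$ displaced bidders could take slot $k+1$, but only one is credited for this. Second, a bidder who gets slot $k+1$ cheaply has a surplus, which she could spend on occasionally \emph{overbidding} for a better slot. Truthful deviations miss this option. Third, the $k-1$ payers are different bidders, so they cannot all be the highest-value bidder of the same steepest auction.

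\paragraph{Our approach.}
We define proxy values through a Lagrange multiplier for the ROI constraint, so that they account for mixtures of low and high bids. This gives a covering inequality for each bidder in terms of $g$ (Lemma~\ref{lem:proxy}). Next we give each bidder her own tradeoff between proxy value and payment. We then compare the uncovered value with the weighted revenue separately at each bid level, which handles all displaced bidders at once (Lemma~\ref{lem:auction}). With these weights, aggregation over the auctions is a single summation.

\section{Bounding the Contribution of One Auction}

Fix values and an equilibrium. For $t \in [0,\infty)$, let $x_{i,j}(t)$ be the discount factor of the slot that bidder $i$ would get by bidding $t$ in auction $j$. It is a random variable determined by the other bids.

\begin{lemma}\label{lem:proxy}
For each bidder $i$ there are proxy values $\phi_{i,1},\dots,\phi_{i,m} \ge 0$ with $\sum_j \phi_{i,j} \le V_i$ such that, for every auction $j$, every $d \ge 0$ and every $A > 0$,
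\begin{equation}\label{eq:cover}
    d\, v_{i,j} \le A\, \phi_{i,j} + \bE \int_0^\infty g\big(d,\ A\, x_{i,j}(t)\big) \dt .
\end{equation}
\end{lemma}

For comparison, truthful bidding gives the same statement with $\max\{0, d - y\}$ in place of $g(d,y)$. The lemma replaces $y$ by $\sqrt{dy}$, which is much larger when $y$ is small.

\begin{proof}
We drop the index $i$ from $v_{i,j}$ and $\phi_{i,j}$, and put $X_j(t) = \bE[x_{i,j}(t)]$. By Tonelli's theorem and Jensen's inequality, it suffices to prove
\begin{equation}\label{eq:cover2}
    d\, v_j \le A \phi_j + \int_0^\infty g\big(d, A X_j(t)\big) \dt .
\end{equation}

\paragraph{Choosing the multiplier.}
A bid vector $\bt \in [0,\infty)^m$ earns expected value $U(\bt) = \sum_j v_j X_j(t_j)$. A price never exceeds the winner's bid, so the expected payment is at most $Q(\bt) = \sum_j t_j X_j(t_j)$. Consider the convex hull of the points
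\[
    \big(U(\bt) - V_i,\ U(\bt) - Q(\bt)\big), \qquad \bt \in [0,\infty)^m .
\]
It is disjoint from the open positive quadrant, since a common point would be a feasible randomized deviation of value greater than $V_i$. A line separating the two sets has a nonnegative normal vector, which we scale to $(1-\theta,\theta)$ with $\theta \in [0,1]$. Then $(1-\theta)(U - V_i) + \theta (U - Q) \le 0$, that is,
\begin{equation}\label{eq:lagrange}
    \sum_j (v_j - \theta t_j)\, X_j(t_j) \le (1-\theta) V_i \qquad \text{for all } \bt .
\end{equation}

Suppose $\theta = 1$. Setting $t_{j'} = v_{j'}$ for all $j' \ne j$ shows that $X_j(t) = 0$ for $t < v_j$. The integral in~\eqref{eq:cover2} is then at least $d v_j$, so we can take all $\phi_j = 0$. For $\theta < 1$, define
\[
    \phi_j = \frac{1}{1-\theta}\, \sup_{t \ge 0}\ (v_j - \theta t)\, X_j(t) \ \ge 0 .
\]
The coordinates of $\bt$ in~\eqref{eq:lagrange} can be chosen separately, so $\sum_j \phi_j \le V_i$.

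\paragraph{Covering the value.}
We may assume $A\phi_j < d v_j$, as otherwise~\eqref{eq:cover2} is immediate. In particular $d, v_j > 0$. If $\theta = 0$, then $A X_j(t) \le A\phi_j / v_j < d$ for all $t$, and the integral is infinite.

Now let $0 < \theta < 1$, and put
\[
    w = \frac{v_j}{\theta}, \qquad z = \frac{1-\theta}{\theta} \cdot \frac{A \phi_j}{d} < w .
\]
The definition of $\phi_j$ gives $A X_j(t) \le dz/(w-t)$ for $t < w$. Therefore
\[
    \int_0^\infty g\big(d, A X_j(t)\big) \dt \ \ge\ d \int_0^{w-z} \Big(1 - \sqrt{\frac{z}{w-t}}\Big) \dt \ =\ d\,\big(\sqrt w - \sqrt z\big)^2 .
\]
So the right side of~\eqref{eq:cover2} minus its left side is at least
\[
    d \left( \frac{\theta z}{1-\theta} + \big(\sqrt w - \sqrt z\big)^2 - \theta w \right)
    = d \left( \sqrt{(1-\theta) w} - \sqrt{\frac{z}{1-\theta}} \right)^2 \ge 0 . \qedhere
\]
\end{proof}

We next charge the integrals in~\eqref{eq:cover} to the payments. Fix a parameter $a \in [1,R]$ and let $r_j = \max\{a, R_j\}$. Let $r_{(1)} \ge r_{(2)} \ge \cdots$ be these $m$ numbers in sorted order, followed by infinitely many copies of $a$. Define $r^{-j}_{(1)} \ge r^{-j}_{(2)} \ge \cdots$ in the same way, leaving out auction $j$. For $2 \le k \le s+1$, let
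\begin{align}
    F_{j,k}(a) &= \frac{1}{D_{j,k-1}} \Big( g(d_{j,1},\, r_j d_{j,k+1}) + \sum_{\ell=2}^{k} g(d_{j,\ell},\, a\, d_{j,k+1}) + \sum_{\ell < k} r^{-j}_{(\ell)}\, d_{j,\ell} \Big), \label{eq:F}\\
    G_{j,k}(a) &= \frac{1}{D_{j,k-1}} \Big( g(d_{j,1},\, r_j d_{j,k}) + \sum_{\ell=2}^{k} g(d_{j,\ell},\, a\, d_{j,k+1}) + \sum_{\ell < k} r_{(\ell)}\, d_{j,\ell} \Big), \label{eq:G}
\end{align}
and let $C(a)$ be the maximum of $R$ and all the terms $F_{j,k}(a)$ and $G_{j,k}(a)$. Both terms describe a bid level reached by exactly $k$ bids. The highest-value bidder is below that level in $F_{j,k}$ and reaches it in $G_{j,k}$. Finally, give bidder $i$ the weight
\[
    A_i = \max\big( \{a\} \cup \{R_j : i^*(j,1) = i\} \big) \in [1,R].
\]

\begin{lemma}\label{lem:auction}
For every auction $j$,
\[
    \opt_j \le \sum_i A_i\, \phi_{i,j} + \sum_i \big(C(a) - A_i\big)\, \bE[p_{i,j}] .
\]
\end{lemma}

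\begin{proof}
Write $C = C(a)$, $d_\ell = d_{j,\ell}$ and $o_\ell = i^*(j,\ell)$. Apply Lemma~\ref{lem:proxy} to each bidder $o_\ell$ with $d = d_\ell$ and $A = A_{o_\ell}$, and add the results:
\[
    \opt_j \le \sum_i A_i \phi_{i,j} + \bE \int_0^\infty L(t) \dt,
    \qquad \text{where} \quad L(t) = \sum_{\ell \le n} g\big(d_\ell,\ A_{o_\ell}\, x_{o_\ell,j}(t)\big).
\]
Let $N(t)$ be the number of bids in auction $j$ that are at least $t$. The price of slot $\ell$ equals $\int_0^\infty \mathbf{1}[\ell < N(t)] \dt$. Hence it suffices to show, for every realization of the bids and every $t > 0$, that
\begin{equation}\label{eq:level}
    L(t) \le \sum_{\ell < k} \big(C - A_{i(j,\ell)}\big)\, d_\ell, \qquad \text{where } k = N(t).
\end{equation}
A bidder who changes her bid to $t$ is ranked below at most $k$ others. If her actual bid is at least $t$, she is ranked below at most $k-1$ others. Thus $x_{i,j}(t) \ge d_{k+1}$ always, and $x_{i,j}(t) \ge d_k$ if $b_{i,j} \ge t$.

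\paragraph{When at most one bid reaches $t$.}
Here $x_{i,j}(t) \ge d_2$ for all $i$. We have $A_{o_1} d_2 \ge R_j d_2 = d_1$, and $A_{o_\ell} d_2 \ge d_\ell$ for $\ell \ge 2$. So $L(t) = 0$, and~\eqref{eq:level} holds.

\paragraph{When at least two bids reach $t$.}
Suppose first that $k \le s+1$. The terms of $L(t)$ with $\ell > k$ vanish, because $A_{o_\ell} d_{k+1} \ge d_\ell$. Since $A_{o_1} \ge r_j$ and all weights are at least $a$,
\begin{equation}\label{eq:L}
    L(t) \le g\big(d_1,\, r_j\, x_{o_1,j}(t)\big) + \sum_{\ell=2}^k g(d_\ell,\, a\, d_{k+1}).
\end{equation}
To each bidder $i$ with $A_i > a$, assign an auction $j'$ with $i^*(j',1) = i$ and $r_{j'} = A_i$. Different bidders get different auctions, and only $o_1$ can get auction $j$. So the $\ell$-th largest weight in any set of bidders is at most $r_{(\ell)}$, and it is at most $r^{-j}_{(\ell)}$ if the set does not contain $o_1$. There are two cases.
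\begin{itemize}
    \item If $b_{o_1,j} < t$, then $o_1$ holds none of the first $k-1$ slots. The rearrangement inequality gives $\sum_{\ell<k} A_{i(j,\ell)} d_\ell \le \sum_{\ell<k} r^{-j}_{(\ell)} d_\ell$. Together with~\eqref{eq:L} and $x_{o_1,j}(t) \ge d_{k+1}$, this yields
    \[
        L(t) + \sum_{\ell<k} A_{i(j,\ell)}\, d_\ell \le F_{j,k}(a)\, D_{j,k-1}.
    \]
    \item If $b_{o_1,j} \ge t$, then $x_{o_1,j}(t) \ge d_k$. Rearrangement gives $\sum_{\ell<k} A_{i(j,\ell)} d_\ell \le \sum_{\ell<k} r_{(\ell)} d_\ell$, so
    \[
        L(t) + \sum_{\ell<k} A_{i(j,\ell)}\, d_\ell \le G_{j,k}(a)\, D_{j,k-1}.
    \]
\end{itemize}
In both cases the right side is at most $C D_{j,k-1}$, which is~\eqref{eq:level}. Finally, if $k > s+1$, then
\[
    L(t) + \sum_{\ell<k} A_{i(j,\ell)}\, d_\ell \le D_{j,s} + \sum_{\ell \le s} r_{(\ell)}\, d_\ell = G_{j,s+1}(a)\, D_{j,s} \le C D_{j,k-1},
\]
which again is~\eqref{eq:level}.
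\end{proof}

\section{Aggregating over All Auctions}

We can now state and prove the main result.

\begin{theorem}\label{thm:main}
For any $m$, $s \ge 2$ and $\{d_{j,k}\}$ with all $d_{j,2} > 0$, and for every $a \in [1,R]$,
\[
    \frac{1}{\poa} \le C(a) = \max\Big\{ R,\ \max_{j \in [m],\ 2 \le k \le s+1} \max\big\{F_{j,k}(a),\ G_{j,k}(a)\big\} \Big\},
\]
where $F_{j,k}$ and $G_{j,k}$ are given by~\eqref{eq:F} and~\eqref{eq:G}.
\end{theorem}

\begin{proof}
Sum Lemma~\ref{lem:auction} over the auctions. For each bidder we have $\sum_j \phi_{i,j} \le V_i$, $P_i \le V_i$ and $A_i \le R \le C(a)$. Hence
\[
    \sum_j \opt_j \le \sum_i A_i V_i + \sum_i \big(C(a) - A_i\big) P_i \le C(a) \sum_i V_i . \qedhere
\]
\end{proof}

\paragraph{A simplified bound.}
The choice $a = R$ gives all bidders the same weight. The result can be compared directly with~\eqref{eq:old}.

\begin{corollary}\label{cor:simplified}
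Under the assumptions of Theorem~\ref{thm:main},
\[
    \frac{1}{\poa} \le C(R) = R + \max_{j \in [m],\ 2 \le k \le s} \frac{\sum_{\ell \le k} \max\big\{0,\ d_{j,\ell} - \sqrt{R\, d_{j,\ell}\, d_{j,k+1}}\big\}}{D_{j,k-1}} .
\]
\end{corollary}

\begin{proof}
For $a = R$, all of $r_j$, $r_{(\ell)}$ and $r^{-j}_{(\ell)}$ equal $R$. So $G_{j,k}(R) \le F_{j,k}(R)$, and $F_{j,k}(R)$ is $R$ plus the displayed fraction. The index $k = s+1$ can be dropped because $F_{j,s+1}(R) = R + 1 < F_{j,s_j}(R)$.
\end{proof}

The next lemma shows that, unless there is a sharp drop, only the terms $F_{j,s_j}$ can exceed $R+1$.

\begin{lemma}\label{lem:small}
For every $a \in [1,R]$ and every $j$, the following terms are at most $R+1$:
\begin{enumerate}
    \item[(i)] $F_{j,k}(a)$ and $G_{j,k}(a)$ for $k > s_j$;
    \item[(ii)] $G_{j,s_j}(a)$;
    \item[(iii)] $F_{j,k}(a)$ and $G_{j,k}(a)$ for each $2 \le k < s_j$ with $d_{j,k} \le k^2 a\, d_{j,k+1}$.
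\end{enumerate}
\end{lemma}

\begin{proof}
The last sums in~\eqref{eq:F} and~\eqref{eq:G} are at most $R D_{j,k-1}$. So we must show that the $k$ values of $g$ add up to at most $D_{j,k-1} = D_{j,k} - d_{j,k}$. The $\ell$-th of them is at most $d_{j,\ell}$, which proves (i), since there $d_{j,k} = 0$. For (ii), use also $g(d_{j,1}, r_j d_{j,k}) \le d_{j,1} - d_{j,k}$. In (iii), every second argument of $g$ is at least $a\, d_{j,k+1} \ge d_{j,k}/k^2$. As $d_{j,\ell} \ge d_{j,k}$, the $\ell$-th value is at most $d_{j,\ell} - d_{j,k}/k$, and the claim follows by summing.
\end{proof}

\section{Tightness of the Bound}

For an auction $j$ with $s_j \le m$, define
\[
    H_j = \frac{D_{j,s_j} + \sum_{\ell < s_j} R^{-j}_{(\ell)}\, d_{j,\ell}}{D_{j,s_j-1}} .
\]
When $m \ge s$, let $H = \max_j H_j$. The next theorem identifies the PoA of individual instances.

\begin{theorem}\label{thm:exact}
Let $m \ge s$.
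\begin{enumerate}
    \item[(a)] Suppose $d_{j,k} \le k^2 R_{(s)}\, d_{j,k+1}$ for all $j$ and $2 \le k < s_j$. Then
    \[
        \max\{R, H\} \le \frac{1}{\poa} \le \max\{R+1, H\}.
    \]
    In particular, $\poa = 1/H$ if $H \ge R+1$, which holds whenever $R - R_{(s)} \le \max_j d_{j,s_j}/D_{j,s_j-1}$.
    \item[(b)] Suppose each auction $j$ has the $s$ discount factors $(R_j,1,\dots,1)$, with arbitrary $R_j \ge 1$. Then $\poa = 1/\max\{R,H\}$.
\end{enumerate}
\end{theorem}

When all auctions are alike, $R_{(s)} = R$, and part~(a) reads as follows.

\begin{corollary}\label{cor:common}
Suppose $m \ge s$ auctions share the discount factors $d_1 \ge \dots \ge d_s > 0$, and $d_k/d_{k+1} \le k^2 d_1/d_2$ for $2 \le k < s$. Then
\[
    \frac{1}{\poa} = 1 + \frac{d_1}{d_2} + \frac{d_s}{d_1 + \dots + d_{s-1}} .
\]
\end{corollary}

As an example of part~(b), let $R_1 = 2$ and $R_j = 1$ for $j > 1$. Then $\poa = (s-1)/(2s)$, whereas $1/C_0 = (s-1)/(3s-2)$.

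To prove the theorem, we first put the construction of~\citep{DMMMZZ24} in a reusable form. It lets designated bidders place arbitrary finite bids, at the cost of one extra auction each.

\begin{lemma}\label{lem:sponsor}
Suppose values and finite deterministic bids are given in a set $J$ of auctions, with total received value $W$ and optimal welfare $O$. Let $S$ be a set of bidders, called \emph{sponsors}, whose values in $J$ are zero. Suppose every other bidder's strategy is feasible and optimal in the market consisting of $J$ alone. For each $i \in S$, let $\pi_i$ be at least her total payment in $J$, and choose an auction $j_i \notin J$, with all $j_i$ distinct. If $W + \sum_{i \in S} \pi_i > 0$, then
\[
    \frac{1}{\poa} \ge \frac{O + \sum_{i \in S} R_{j_i} \pi_i}{W + \sum_{i \in S} \pi_i} .
\]
\end{lemma}

\begin{proof}
Fix $\delta > 0$ and add a bidder with the largest index, the \emph{guard}. In auction $j_i$, sponsor $i$ has value $\pi_i / d_{j_i,2}$ and bids $\delta$, and the guard has value $\delta$ and bids $\infty$. All values and bids not yet specified are zero. The guard is always ranked last in $J$, so she changes nothing there.

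The guard gets her largest possible value and pays exactly that amount. Sponsor $i$ gets slot $2$ of auction $j_i$ for free, so she receives value $\pi_i$ and is feasible. She could gain only by winning slot $1$ of $j_i$ with positive probability, which would make her expected payment infinite. The remaining bidders have no value and pay nothing outside $J$, so their strategies stay feasible and optimal. We therefore have an equilibrium.

Its welfare tends to $W + \sum_{i \in S} \pi_i$ as $\delta \to 0$, and $\opt_{j_i} \ge R_{j_i}\pi_i$ for each sponsor $i$.
\end{proof}

This is the only place where infinite bids are used. If the guard bids a large finite $M$ instead, there is still no profitable deterministic deviation, and randomized deviations gain only $O(1/M)$.

\begin{lemma}\label{lem:hard}
We have $1/\poa \ge R$, and $1/\poa \ge H_j$ for every $j$ with $s_j \le m$.
\end{lemma}

\begin{proof}
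For the first claim, apply Lemma~\ref{lem:sponsor} with $J = \emptyset$ and a single sponsor with $\pi_1 = 1$, assigned to a steepest auction.

For the second, let $J = \{j\}$, $q = s_j$ and $\eta \in (0,1)$. Bidders $1,\dots,q$ have value $0$ and bid $1$. Another $q$ bidders have value $1-\eta$ and bid $0$. Each of the first $q$ slots would have price $1$ for a bidder in the second group, so she cannot feasibly obtain positive value. Bidder $q$ pays nothing and has no value. Make each bidder $\ell < q$ a sponsor with $\pi_\ell = d_{j,\ell}$, and assign her the $\ell$-th steepest auction other than $j$. Then $W = 0$ and $O = (1-\eta) D_{j,q}$. Apply Lemma~\ref{lem:sponsor} and let $\eta \to 0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Lemma~\ref{lem:hard} gives $1/\poa \ge \max\{R,H\}$ in both parts. For $\ell < s$ we have $R^{-j}_{(\ell)} \ge R_{(\ell+1)} \ge R_{(s)}$. Consequently $F_{j,s_j}(a) = H_j$ for every $a \in [1, R_{(s)}]$.

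(a) Take $a = R_{(s)}$. By Lemma~\ref{lem:small}, all terms other than the $F_{j,s_j}(a)$ are at most $R+1$. So Theorem~\ref{thm:main} gives $1/\poa \le \max\{R+1,H\}$. The last claim follows from $H_j \ge R_{(s)} + 1 + d_{j,s_j}/D_{j,s_j-1}$.

(b) Take $a = 1$ and number the auctions so that $R_1 \ge R_2 \ge \cdots$. Let $C = \max\{R,H\}$ and $B_\ell = C - R_\ell$, so that $0 \le B_1 \le B_2 \le \cdots$. For $k < s$, all values of $g$ in~\eqref{eq:F} and~\eqref{eq:G} vanish, and these terms are at most $R$. Also $F_{j,s} = H_j$ and $F_{j,s+1} \le G_{j,s+1}$. It remains to prove $G_{j,s} \le C$ and $G_{j,s+1} \le C$, which are equivalent to
\begin{equation}\label{eq:two}
    s - 1 \le B_1 R_j + \sum_{\ell=2}^{s-1} B_\ell
    \qquad \text{and} \qquad
    (1 - B_1) R_j + s - 1 \le \sum_{\ell=2}^{s} B_\ell .
\end{equation}
Let $j' = \max\{j,s\}$. The inequality $H_{j'} \le C$ says that $R_{j'} + s - 1 \le B_1 R_{j'} + \sum_{\ell=2}^{s-1} B_\ell$. Since $R_{j'} \le R_j$, the first inequality in~\eqref{eq:two} follows. The second is immediate if $B_1 \ge 1$. If $B_1 < 1$, it is the sum of
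\[
    (1-B_1) R_2 + s - 1 \le \sum_{\ell=3}^s B_\ell,
\]
which restates $H_2 \le C$, and $(1-B_1)(R_j - R_2) \le R_1 - R_2 \le B_2$. Thus $C(1) \le C$, and Theorem~\ref{thm:main} completes the proof.
\end{proof}

\paragraph{Comparison with the earlier bound.}
The next result places no condition on how fast the discount factors decay.

\begin{theorem}\label{thm:compare}
We always have $C(R) \le C_0$. Suppose further that $R > 1$ or $m \ge s$, and consider the condition
\begin{itemize}
    \item[$(\ast)$] for some auction $j$, we have $C_0 = R + D_{j,s_j}/D_{j,s_j-1}$, and at least $s_j - 1$ auctions other than $j$ have steepness $R$.
\end{itemize}
If $(\ast)$ holds, then $\poa = 1/C_0$. If it fails, then $C(a) < C_0$ for some $a \in [1,R]$.
\end{theorem}

\begin{proof}
The number $F_{j,s_j}(R) = R + D_{j,s_j}/D_{j,s_j-1}$ is one of the candidates for the maximum in~\eqref{eq:old}. Hence $R + 1 < F_{j,s_j}(R) \le C_0$.

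We claim that every other term of $C(R)$ is strictly below $C_0$. By Lemma~\ref{lem:small}, we need only consider $k < s_j$ with $d_{j,k} > k^2 R\, d_{j,k+1}$. In that case $g(d_{j,\ell}, R\, d_{j,k+1}) \le d_{j,\ell} - R\, d_{j,k+1}$ for all $\ell \le k$. As $k \ge 2$ and $d_{j,k+1} > 0$,
\[
    G_{j,k}(R) \le F_{j,k}(R) \le R + \frac{D_{j,k} - k R\, d_{j,k+1}}{D_{j,k-1}} < C_0 .
\]
This proves the claim, and with it $C(R) \le C_0$.

If $(\ast)$ holds for $j$, then $H_j = C_0$, so $\poa = 1/C_0$ by Lemma~\ref{lem:hard} and Theorem~\ref{thm:main}.

Now suppose $(\ast)$ fails. If $R = 1$ and $m \ge s$, then every auction has steepness $R$. So $F_{j,s_j}(R) < C_0$ for all $j$, and $C(R) < C_0$. If $R > 1$, take $a$ slightly below $R$. All terms are continuous in $a$, so those strictly below $C_0$ remain so. For each $j$ with $F_{j,s_j}(R) = C_0$, fewer than $s_j - 1$ other auctions have steepness $R$. Then $r^{-j}_{(s_j-1)} < R$, and so $F_{j,s_j}(a) < C_0$. Hence $C(a) < C_0$.
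\end{proof}

\paragraph{Sharp drops.}
Finally, we show that the square roots in Corollary~\ref{cor:simplified} reflect actual equilibria. The auctions below are identical, so we omit the index $j$.

\begin{theorem}\label{thm:root}
Suppose $m \ge 3s$ auctions share the discount factors $d_1 \ge \dots \ge d_s > 0$, and $d_{k+1} = \dots = d_{2k} = \eps$ for some $2 \le k \le s/2$. Then
\[
    \frac{1}{\poa} \ge T := R + \frac{\sum_{\ell \le k} g(d_\ell,\ 8R\eps)}{D_{k-1}} .
\]
\end{theorem}

The $k$-th term of Corollary~\ref{cor:simplified} is the same expression with $R\eps$ in place of $8R\eps$. In the construction, displaced bidders earn a surplus in the low slots, and spend it in other auctions at the same rate of return that the high slots offer.

\begin{proof}
If $d_k \le 8R\eps$, then $T \le R + 1 \le H$, and Lemma~\ref{lem:hard} applies. Otherwise, for $\ell \in [k]$ and $0 < \eta < 1/2$, let
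\[
    u_\ell = 1 - \sqrt{2R\eps/d_\ell} \in (\tfrac12, 1), \qquad y_\ell = \frac{\eps\,(u_\ell - \eta)}{1 - u_\ell} > 0 .
\]
For $h \in [s]$ let $\lambda_h = d_h / D_s$, so that $\sum_h \lambda_h = 1$.

\paragraph{The instance.}
The bidders, in order of index, are $sk$ \emph{displaced bidders} $(h,\ell) \in [s] \times [k]$ in lexicographic order, then $s$ sponsors, then $s$ \emph{outsiders}. The set $J$ consists of the following $s + k$ auctions. Values and bids not mentioned are zero.
\begin{itemize}
    \item \emph{Blocked auction $h \in [s]$.} The first $k$ sponsors bid $\lambda_h$, and the other sponsors bid $\eta\lambda_h$. For each $\ell$, bidder $(h,\ell)$ has value $u_\ell \lambda_h$ and bids $\eta\lambda_h$.
    \item \emph{Side auction $\ell \in [k]$.} For each $h$, bidder $(h,\ell)$ has value $u_\ell y_\ell / D_s$ and bids $y_\ell / D_s$. One sponsor also bids $y_\ell / D_s$. Each outsider has value $(1-\eta) y_\ell / D_s$.
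\end{itemize}

\paragraph{Best responses.}
For an outsider, every slot of side auction $\ell$ has price $y_\ell / D_s$, which exceeds her value. So she cannot feasibly obtain positive value.

Bidder $(h,\ell)$ gets slot $k + \ell$ of blocked auction $h$ at price $\eta\lambda_h$, and slot $h$ of side auction $\ell$ at price $y_\ell / D_s$. Her total value is $V = \lambda_h u_\ell (\eps + y_\ell)$ and her total payment is $P = \lambda_h (\eta\eps + y_\ell)$. These are equal by the choice of $y_\ell$.

Her bids also maximize $\val - u_\ell\, p$ in every auction. In her side auction this quantity is $0$ for every bid. In her blocked auction it is $0$ in the first $k$ slots, whose price would be $\lambda_h$. Each later slot has discount factor at most $\eps$ and price at least $\eta\lambda_h$, so there the quantity is at most $\eps\lambda_h u_\ell (1-\eta)$, which she attains. Elsewhere she has no value and pays nothing. Hence any feasible deviation, with expected value $V'$ and expected payment $P' \le V'$, satisfies
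\[
    (1 - u_\ell) V' \le V' - u_\ell P' \le V - u_\ell P = (1 - u_\ell) V .
\]
So her strategy is optimal.

\paragraph{The welfare ratio.}
Since $m \ge 3s \ge |J| + s$, we can apply Lemma~\ref{lem:sponsor} with each $\pi_i$ equal to the sponsor's payment. Let $\eta \to 0$, and put $Y = \sum_{\ell} \eps u_\ell / (1 - u_\ell)$. The sponsors' total payment tends to $D_{k-1}$, and $W$ tends to $Y$. The optimal welfare is $\sum_\ell d_\ell u_\ell$ in the blocked auctions together, and at least $(1-\eta) y_\ell$ in side auction $\ell$. Thus
\[
    \frac{1}{\poa} \ge \frac{R D_{k-1} + \sum_{\ell \le k} d_\ell u_\ell + Y}{D_{k-1} + Y} .
\]
The right side is at least $T$ exactly when $\sum_{\ell \le k} d_\ell u_\ell - (T-1) Y \ge \sum_{\ell \le k} g(d_\ell, 8R\eps)$. Since $D_k \le 2 D_{k-1}$, we have $T - 1 \le R + 1 \le 2R$. The required inequality now follows by summing
\[
    d_\ell u_\ell - \frac{2R\eps\, u_\ell}{1 - u_\ell} \ \ge\ d_\ell u_\ell - \frac{2R\eps}{1 - u_\ell} \ =\ d_\ell - 2\sqrt{2R\eps\, d_\ell} \ =\ g(d_\ell, 8R\eps)
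\]
over $\ell \le k$.
\end{proof}

It follows that the condition in Corollary~\ref{cor:common} has the right order for every $k \ge 2$. Take $s = 2k$, $m \ge 6k$, $d_1 = \dots = d_k = 1$ and $d_{k+1} = \dots = d_{2k} = 1/(9k^2)$. Then $R = 1$, and the only drop has ratio $9k^2$. Theorem~\ref{thm:root} gives
\[
    \frac{1}{\poa} \ge 2 + \frac{1 - \sqrt{8}/3}{k-1} > 2 + \frac{1}{18k},
\]
whereas the formula of Corollary~\ref{cor:common} evaluates to at most $2 + 1/(9k^3) \le 2 + 1/(36k)$. So $k^2$ cannot be replaced by $9k^2$.

\end{document}
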